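\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\proj}{\mathbf{Proj}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathcal E}
\newcommand{\W}{\mathcal W}
\newcommand{\FL}{\mathcal F_L(\R^n)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Error Thresholds for Multiobjective Inertial Gradient Systems with Time Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a single objective, time scaling accelerates inertial dynamics without making them more sensitive to errors. We show that this fails for several objectives, and we determine the exact loss. Consider the multiobjective inertial gradient system with time scaling $\beta(t)=t^p$ (MITS), satisfied up to a residual $O(t^{-r})$. The merit function keeps the rate $O(1/t^{2+p})$, and the trajectory converges to a weakly Pareto optimal solution, if $r>2$ for one objective, $r>3+p/2$ for two objectives, and $r>4+p$ for three or more. None of the three thresholds can be lowered. Below the last two, the worst-case rate is exactly $t^{-2(r-2)}$ and $t^{-(r-2)}$, respectively, and strongly convex quadratics attain it. For the multiobjective inertial proximal point method (MIPP) with parameter $\alpha$ and errors $O(k^{-q})$ in the proximal steps, the threshold is $q=2$ for one objective. For two or more, it is $q=(\alpha+1)/2$ in the smooth case and $q=\alpha$ in the Lipschitz case.
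\end{abstract}

\section{Introduction}
Let $f_i:\R^n\to\R$, $i\in[m]:=\{1,\dots,m\}$, be convex functions. This paper concerns the problem
\begin{equation}\label{MOP}
\min_{x\in\R^n}F(x):=(f_1(x),\dots,f_m(x))^\top. \tag{MOP}
\end{equation}
A point is weakly Pareto optimal if no point is strictly better in every objective. Progress toward such points is measured by the merit function $u_0$ of Tanabe-Fukuda-Yamashita \cite{TFYmerit}, recalled in Section~\ref{sec:pre}.

The steepest descent method of Fliege-Svaiter \cite{FS} and its continuous version \cite{AG} are built on the set $C(x):=\mathbf{co}\{\nabla f_i(x):i\in[m]\}$. Sonntag-Peitz \cite{SP} used this set to extend the system of Su-Boyd-Cand\`es \cite{SBC} to \eqref{MOP}. Yin \cite{Yin} combined their system with the time scaling of Attouch-Chbani-Riahi \cite{ACR}. For the scaling $\beta(t)=t^p$, the resulting \emph{Multiobjective Inertial Gradient System with Time Scaling} is
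\begin{equation}\label{MITS}
\frac\alpha t\dot x(t)+\proj_{t^pC(x(t))+\ddot x(t)}(0)=0,\qquad 0\le p\le\alpha-3. \tag{MITS}
\end{equation}
The case $p=0$ is the system of \cite{SP}. The main results of \cite{Yin} are the rate $u_0(x(t))=O(1/t^{2+p})$ and the convergence of bounded trajectories. The same work discretizes \eqref{MITS} with the subproblem of \cite{TFYacc}. Writing $\Phi_{x}(z):=\max_{i\in[m]}(f_i(z)-f_i(x))$, this gives the \emph{Multiobjective Inertial Proximal Point Method}
\begin{equation}\label{MIPP}
\left\{\begin{aligned}
y_k&=x_k+\frac{k-1}{k+\alpha-1}(x_k-x_{k-1}),& x_{k+1}&=\prox_{\lambda_k\Phi_{x_k}}(y_k),\\
\lambda_k&=\frac{k\beta_k}{k+\alpha-1},& \beta_{k+1}&=\frac{k(k+\alpha-1)}{(k+1)^2}\beta_k,
\end{aligned}\right. \tag{MIPP}
\end{equation}
with the rate $O(1/k^2\beta_k)=O(1/k^{\alpha-1})$. Large parameters thus give any polynomial rate.

These results, like the recent ones in \cite{YinPoint,JL}, are stated for exact solutions. For $m=1$ exactness is not essential. A perturbation $\varphi$ on the right-hand side is harmless when $\int^{\infty}t\|\varphi(t)\|\,dt<+\infty$ \cite{ACPR}, and this condition is invariant under the changes of time that produce the scalings $t^p$. Discrete counterparts can be found in \cite{SLB,AD,ACR}. For $m>1$, sufficient conditions for the convergence of inexact proximal methods are given in \cite{BIS,BG}, and Fan-Tang-Yang \cite{FTY} recently obtained the rate $O(1/k)$ for an inexact proximal gradient method. We know of no perturbation theory for \eqref{MITS} or \eqref{MIPP}, and of no lower bound showing that several objectives require more accuracy than one.

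The issue already arises in the derivation of \eqref{MITS}. In \cite[Section~1.1]{Yin}, a change of time leads to an equation of the form
\begin{equation}\label{PMITS}
\frac\alpha t\dot x(t)+\proj_{t^pC(x(t))+\ddot x(t)}(0)=\varphi(t), \tag{MITS$_\varphi$}
\end{equation}
whose right-hand side is bounded by $O(1/t^2)$ and then dropped. This suggests two questions.
\begin{itemize}
\item \textbf{Question-1}: How small must $\varphi$ be for \eqref{PMITS} to behave like \eqref{MITS}, and does the answer depend on $p$ or on $m$?
\item \textbf{Question-2}: How accurately must the proximal steps of \eqref{MIPP} be computed as $\alpha$ grows?
\end{itemize}
Table~\ref{tab} summarizes the answers.

\begin{table}[h]
\centering
\caption{Critical exponents. Above them, the fast rate and convergence both hold. Below them, convergence can fail, and for $m\ge2$ so can the fast rate.}\label{tab}
\begin{tabular}{lccc}
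\toprule
 & $m=1$ & $m=2$ & $m\ge3$\\
\midrule
\eqref{MITS}, smooth objectives, residual $O(t^{-r})$ & $2$ & $3+p/2$ & $4+p$\\
\eqref{MIPP}, smooth objectives, errors $O(k^{-q})$ & $2$ & $(\alpha+1)/2$ & $(\alpha+1)/2$\\
\eqref{MIPP}, Lipschitz objectives, errors $O(k^{-q})$ & $2$ & $\alpha$ & $\alpha$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main contribution for Question-1}
Suppose that the $f_i$ have Lipschitz gradients, that $F$ has bounded level sets, and that $\|\varphi(t)\|=O(t^{-r})$. Define
\begin{equation}\label{rm}
r_1:=2,\qquad r_2:=3+\frac p2,\qquad r_m:=4+p\quad(m\ge3).
\end{equation}
\begin{itemize}
\item \textbf{Stability above the threshold}. If $r>r_m$, then $u_0(x(t))=O(1/t^{2+p})$, $\|\dot x(t)\|=O(1/t)$, and $x(t)$ converges to a weakly Pareto optimal solution (Theorems~\ref{thm:rate} and~\ref{thm:conv}). The critical case $\alpha=p+3$ is included.
\item \textbf{Exact rates below the threshold}. If $2<r<r_m$, the worst-case rate is $t^{-2(r-2)}$ for $m=2$ and $t^{-(r-2)}$ for $m\ge3$ (Theorems~\ref{thm:rate} and~\ref{thm:sharp}). Neither depends on $p$, so further time scaling gains nothing.
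\item \textbf{Loss of convergence}. If $2<r<r_m$, bounded trajectories need not converge. For $r=2$, the size of the term dropped in \cite{Yin}, even $u_0(x(t))\to0$ can fail for two strongly convex quadratics (Theorem~\ref{thm:sharp}). That particular term is nevertheless harmless, because it vanishes identically (Remark~\ref{rem:zero}).
\end{itemize}
With several objectives, a residual acts as a force and also changes which objective is active. For two objectives this second effect is confined to one direction, and its leading part is a total derivative. For three objectives, a rapidly switching residual can favor two of them in turn and thereby hide the third.

Our upper bounds use a Lyapunov-like function in which the usual minimum over the objectives is replaced by a running average of the multipliers. Averaged multipliers were used by Fliege-Vaz-Vicente \cite{FVV} for steepest descent. Here they provide one scalarization whose gradient is small along the trajectory. For convergence we subtract the energies of two cluster points, an idea of Jang-Ryu \cite{JR} and Bo\c t-Fadili-Nguyen \cite{BFN} that was adapted to \eqref{MOP} in \cite{YinPoint,Yin}.

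\subsection{Main contribution for Question-2}
We let $x_{k+1}$ differ from the exact proximal point by an error $e_k$, as in Rockafellar's criterion~(A) \cite{Roc}. The merit function is evaluated at the exact proximal points, so that the direct effect of the last error is not counted.
\begin{itemize}
\item \textbf{Sufficient accuracy}. For every $m$, the rate $O(1/k^2\beta_k)$ and the convergence of the iterates persist if $\sum_k k\sqrt{\beta_k}\|e_k\|<+\infty$ for smooth objectives, or $\sum_k k^2\beta_k\|e_k\|<+\infty$ for Lipschitz objectives (Theorems~\ref{thm:drate} and~\ref{thm:dconv}).
\item \textbf{Necessary accuracy}. Two objectives on $\R^2$ show that the powers of $k$ in these conditions are optimal, both for the rate and for convergence (Theorem~\ref{thm:dsharp}).
\item \textbf{A safe type of error}. Errors $d_k$ in the argument $y_k$ only need the scalar condition $\sum_k k\|d_k\|<+\infty$, for all $m$ and $\alpha$.
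\end{itemize}

\subsection{Organization}
Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:aux} defines perturbed trajectories and proves that they are bounded. Section~\ref{sec:asym} answers Question-1, and Section~\ref{sec:algo} answers Question-2. Section~\ref{sec:con} concludes. The Appendix proves the three lemmas behind the counterexamples.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $\Delta^m$ for the unit simplex and $f_\theta:=\sum_i\theta_if_i$ for $\theta\in\Delta^m$. The level sets of $F$ are $\mathcal L(F,a):=\{x:F(x)\le a\}$, with the componentwise order. The class of functions with $L$-Lipschitz gradient is $\FL$, and $a_+:=\max\{a,0\}$.

The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on the problem, the parameters and the trajectory, but not on time, on running indices, or on the comparison point $z$. The relation $A\asymp B$ means $cB\le A\le KB$.

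\subsection{Merit function}
The merit function is
\[
u_0(x):=\sup_{z\in\R^n}\min_{i\in[m]}\bigl(f_i(x)-f_i(z)\bigr).
\]
It is nonnegative and lower semicontinuous, and its zeros are the weakly Pareto optimal solutions \cite{TFYmerit}. Perturbed trajectories can leave the initial level set. We therefore replace the hypothesis on that set in \cite{Yin} by the following stronger one, used also in \cite{YinPoint,JL}. In return, we do not assume that trajectories are bounded.

\begin{assum}\label{A}
The set $\mathcal L(F,a)$ is bounded for every $a\in\R^m$.
\end{assum}

A convex function with bounded level sets grows at least linearly. Hence there is $K_0$ with
\begin{equation}\label{coercive}
\max_{i\in[m]}f_i(x)+K_0\ge1+c\|x\|\qquad\text{for all }x\in\R^n.
\end{equation}

\begin{lemma}\label{lem:ball}
Suppose that Assumption~\ref{A} holds and that $X\subset\R^n$ is bounded. There is a closed ball $Z\supseteq X$ such that, for all $x\in X$ and $\theta\in\Delta^m$,
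\begin{enumerate}[label=(\roman*)]
\item $u_0(x)\le\max_{z\in Z}(f_\theta(x)-f_\theta(z))$;
\item $\|\nabla f_\theta(x)\|^2\le2L\max_{z\in Z}(f_\theta(x)-f_\theta(z))$, provided that $f_i\in\FL$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $a$ with $X\subseteq\mathcal L(F,a)$, and take $Z\supseteq\mathcal L(F,a)$. For $z\notin Z$ we have $\min_i(f_i(x)-f_i(z))<0$. For $z\in Z$ this minimum is at most $f_\theta(x)-f_\theta(z)$. This proves (i). For (ii), enlarge $Z$ to contain all the points $x-\nabla f_\theta(x)/L$ and apply the descent lemma.
\end{proof}

We also use the following facts from \cite{BCN}, in the form given in \cite[Lemmas~4.4 and~5.4]{Yin}.

\begin{lemma}\label{lem:limit}
Let $a\ge1$. If $h\in C^1([1,+\infty))$ and $h(t)+\frac ta\dot h(t)$ has a finite limit, then $h(t)$ has the same limit. If $\{h_k\}$ is a bounded real sequence and $h_{k+1}+\frac ka(h_{k+1}-h_k)$ has a finite limit, then $h_k$ has the same limit.
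\end{lemma}

\section{Perturbed trajectories and auxiliary lemmas}\label{sec:aux}
In Sections~\ref{sec:aux} and~\ref{sec:asym}, the $f_i$ are convex and belong to $\FL$, Assumption~\ref{A} holds, and $0\le p\le\alpha-3$. We abbreviate
\[
\kappa:=p+2,\qquad s:=r-2.
\]
The thresholds \eqref{rm} correspond to $s=0$, $s=\kappa/2$ and $s=\kappa$.

\subsection{Perturbed trajectories}
\begin{definition}
Let $x\in C^1([1,+\infty),\R^n)$ have a locally absolutely continuous derivative. Its \emph{residual} is the function $\varphi$ defined almost everywhere by \eqref{PMITS}. We call $x$ an \emph{$r$-trajectory} if $\|\varphi(t)\|\le Kt^{-r}$ for almost all $t\ge1$.
\end{definition}

We put $e(t):=t\varphi(t)/\alpha$, so that the condition reads $\|e(t)\|\le Kt^{-s-1}$. Examples need only be constructed on some $[T,+\infty)$ with $T>1$. Indeed, a cubic polynomial on $[1,T]$ joins them to any initial data and has a bounded residual.

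The next lemma is the perturbed form of the differential inclusion used in \cite{SP}.

\begin{lemma}\label{lem:form}
The residual at time $t$ equals $\frac\alpha te$ if and only if there is $g\in C(x)$ such that
\begin{gather}
\ddot x+\frac\alpha t(\dot x-e)+t^pg=0,\label{motion}\\
\ip{\nabla f_i(x)-g}{\dot x-e}\le0\qquad\text{for all }i\in[m].\label{select}
\end{gather}
\end{lemma}
\begin{proof}
Equation \eqref{PMITS} says that $y:=-\frac\alpha t(\dot x-e)$ is the projection of $0$ onto $t^pC(x)+\ddot x$. This means that $y=t^pg+\ddot x$ for some $g\in C(x)$, and that $\ip{y}{t^p(\nabla f_i(x)-g)}\ge0$ for all $i$.
\end{proof}

\begin{remark}\label{rem:zero}
Let $X$ solve \eqref{MITS} with $p=0$, and let $Y(t):=X(t^\gamma)$ with $\gamma\ge1$. Then
\[
\ddot Y(t)+\frac{1+(\alpha-1)\gamma}t\dot Y(t)+\gamma^2t^{2\gamma-2}g(t^\gamma)=0.
\]
Since $\dot Y(t)$ is a positive multiple of $\dot X(t^\gamma)$, it satisfies \eqref{select} with $e=0$. Lemma~\ref{lem:form}, applied to the objectives $\gamma^2f_i$, shows that the term dropped in \cite[Section~1.1]{Yin} is zero.
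\end{remark}

\subsection{Auxiliary functions and lemma}
As in \cite{Yin}, let $\W_i(t):=f_i(x(t))+\frac1{2t^p}\|\dot x(t)\|^2$.

\begin{lemma}\label{lem:bounded}
Let $x$ be an $r$-trajectory with $r>2$. Then $x(t)$ and $t^{-p}\|\dot x(t)\|^2$ are bounded, and each $\W_i(t)$ has a finite limit.
\end{lemma}
\begin{proof}
The function $\|e\|$ is bounded and integrable. By \eqref{motion} and \eqref{select}, almost everywhere,
\[
\dot\W_i\le\ip{\nabla f_i(x)-g}{\dot x}-\frac\alpha{t^{p+1}}\ip{\dot x-e}{\dot x}
\le\ip{\nabla f_i(x)-g}{e}+\frac\alpha4\|e\|^2\le K(1+\|x\|)\|e\|.
\]
By \eqref{coercive}, the function $\W:=\max_i\W_i+K_0$ satisfies $\W\ge1+c\|x\|+\frac1{2t^p}\|\dot x\|^2$. Hence $\dot\W\le K\|e\|\W$, and $\W$ is bounded by Gronwall's lemma. Each $\W_i$ is then bounded below and $(\dot\W_i)_+$ is integrable, so $\W_i$ converges.
\end{proof}

\section{Asymptotic and convergence analysis}\label{sec:asym}
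\subsection{Fast convergence}
Let $x$ be an $r$-trajectory. The function $g$ is measurable by \eqref{motion}. Filippov's selection lemma \cite[Theorem~14.16]{RW} gives a measurable $\theta:[1,+\infty)\to\Delta^m$ with $g(t)=\nabla f_{\theta(t)}(x(t))$ almost everywhere. Fix $\theta^0\in\Delta^m$ and define
\[
\bar\theta(t):=t^{-\kappa}\Bigl(\theta^0+\int_1^t\kappa\tau^{\kappa-1}\theta(\tau)\,d\tau\Bigr)\in\Delta^m,
\qquad\bar g:=\nabla f_{\bar\theta}(x),\qquad\delta:=\ip{\bar g-g}{\dot x}.
\]
With $\zeta:=\alpha-1-\kappa\ge0$ and $v_z:=\kappa(x-z)+t\dot x$, our Lyapunov-like function is
\[
\E_z(t):=\underbrace{t^\kappa\bigl(f_{\bar\theta(t)}(x(t))-f_{\bar\theta(t)}(z)\bigr)}_{\E_z^{\rm pot}(t)}
+\underbrace{\frac12\|v_z(t)\|^2+\frac{\kappa\zeta}2\|x(t)-z\|^2}_{\E_z^{\rm mix}(t)}.
\]
Note that the weights $\bar\theta(t)$ do not depend on $z$.

\begin{lemma}\label{lem:lyap}
For every $z\in\R^n$ and almost all $t\ge1$, we have $\dot\E_z\le t^\kappa\delta+\alpha\ip{v_z}{e}$.
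\end{lemma}
\begin{proof}
Since $\frac d{dt}(t^\kappa\bar\theta)=\kappa t^{\kappa-1}\theta$ and $f_\theta$ is convex,
\[
\dot\E_z^{\rm pot}=\kappa t^{\kappa-1}\bigl(f_\theta(x)-f_\theta(z)\bigr)+t^\kappa\ip{\bar g}{\dot x}
\le t^{\kappa-1}\ip{g}{v_z}+t^\kappa\delta.
\]
By \eqref{motion}, $\dot v_z=-\zeta\dot x-t^{\kappa-1}g+\alpha e$. Therefore
\[
\dot\E_z^{\rm mix}=-\zeta t\|\dot x\|^2-t^{\kappa-1}\ip{g}{v_z}+\alpha\ip{v_z}{e}.
\]
Adding the two relations gives the claim.
\end{proof}

Now let $r>2$. Take the ball $Z$ of Lemma~\ref{lem:ball} for the bounded set $x([1,+\infty))$, and define
\[
M(t):=1+\max_{1\le\tau\le t}\ \max_{z\in Z}\E_z(\tau).
\]
Since $\E_{x(t)}(t)=\frac12t^2\|\dot x(t)\|^2$, we have $M\ge1$. This identity and Lemma~\ref{lem:ball} give, for $z\in Z$,
\begin{equation}\label{Mbounds}
t^\kappa u_0(x)\le M,\qquad t^2\|\dot x\|^2\le2M,\qquad t^\kappa\|\bar g\|^2\le2LM,\qquad\|v_z\|\le K\sqrt M.
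\end{equation}
For exact solutions, \eqref{select} gives $\delta\le0$. The next lemma bounds $\delta$ in general. It is the only place where the number of objectives enters.

\begin{lemma}\label{lem:key}
Let $r>2$ and $1\le T\le t'\le t''\le2T$. Then
\[
\int_{t'}^{t''}t^\kappa\delta(t)\,dt\le
\begin{cases}
0,&m=1,\\
KT^{\kappa/2-s}\sqrt{M(2T)},&m=2,\\
KT^{\kappa-s},&m\ge3.
\end{cases}
\]
\end{lemma}
\begin{proof}
For $m=1$ we have $\bar g=g$. For any $m$, \eqref{select} and Lemma~\ref{lem:bounded} give $\delta\le\ip{\bar g-g}{e}\le Kt^{-s-1}$, which proves the third bound.

Let $m=2$. Choose $\varepsilon=KT^{-s-1}>0$ with $\|e\|\le\varepsilon$ on $[T,2T]$, and put $G:=T^{-\kappa/2}\sqrt{M(2T)}$. By \eqref{Mbounds}, on $[T,2T]$,
\begin{equation}\label{scales}
\|\bar g\|\le KG,\qquad\|\dot x\|+\varepsilon\le KT^{p/2}G.
\end{equation}
Define
\[
a:=\nabla f_1(x)-\nabla f_2(x),\quad N:=\frac a{\max\{\|a\|,G\}},\quad
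\mu:=(\bar\theta_1-\theta_1)\max\{\|a\|,G\},\quad\nu:=\ip{N}{\dot x}.
\]
Then $\bar g-g=\mu N$ and $\delta=\mu\nu$. The vector $N$ is the projection of $a/G$ onto the unit ball. It is therefore Lipschitz in $t$, with $\|\dot N\|\le L\|\dot x\|/G\le KT^{p/2}$. By \eqref{motion},
\[
\dot\nu=t^p\mu\|N\|^2-t^p\ip{N}{\bar g}-\frac\alpha t\ip{N}{\dot x-e}+\ip{\dot N}{\dot x}.
\]
Either $\|N\|=1$ or $|\mu|\le G$, so $|\mu|(1-\|N\|^2)\le G$. Together with \eqref{scales}, this yields
\begin{equation}\label{nudot}
|\dot\nu-t^p\mu|\le KT^pG.
\end{equation}

Consider the absolutely continuous function $h:=\frac12\min\{\nu^2,\varepsilon^2\}$. We claim that
\begin{equation}\label{total}
t^p\delta\le\dot h+KT^pG\varepsilon\qquad\text{almost everywhere on }[T,2T].
\end{equation}
Inequality \eqref{select} gives $\mu(\nu-\ip Ne)\le0$. Where $|\nu|>\varepsilon$, the factor $\nu-\ip Ne$ has the sign of $\nu$, so $\delta\le0=\dot h$. Where $|\nu|\le\varepsilon$, we have $\dot h=\nu\dot\nu$ almost everywhere, and \eqref{total} follows from \eqref{nudot}.

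Finally, multiply \eqref{total} by $t^2$ and integrate. Since $0\le h\le\varepsilon^2/2$, integration by parts gives $\int_{t'}^{t''}t^2\dot h\,dt\le2T^2\varepsilon^2$. Hence
\[
\int_{t'}^{t''}t^\kappa\delta\,dt\le2T^2\varepsilon^2+KT^{\kappa+1}G\varepsilon\le KT^{\kappa/2-s}\sqrt{M(2T)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rate}
Let $x$ be an $r$-trajectory with $r>2$, and put $U(t):=u_0(x(t))+\frac1{2t^p}\|\dot x(t)\|^2$.
\begin{enumerate}[label=(\roman*)]
\item If $r>r_m$, then $U(t)=O(1/t^{2+p})$.
\item If $r<r_m$, then $U(t)=O(t^{-2(r-2)})$ for $m=2$, and $U(t)=O(t^{-(r-2)})$ for $m\ge3$.
\item If $r=r_m$, then $U(t)=O(\ln^2t/t^{2+p})$ for $m=2$, and $U(t)=O(\ln t/t^{2+p})$ for $m\ge3$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $z\in Z$ and $1\le T\le t'\le t''\le2T$. By \eqref{Mbounds}, the integral of $\alpha\ip{v_z}e$ over $[t',t'']$ is at most $KT^{-s}\sqrt{M(2T)}$. Lemma~\ref{lem:bounded} shows that $M(2T)\le KT^\kappa$, so this is also at most $KT^{\kappa-s}$. Lemmas~\ref{lem:lyap} and~\ref{lem:key} now give
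\begin{equation}\label{increment}
\E_z(t'')-\E_z(t')\le
\begin{cases}
KT^{r_m-r}\sqrt{M(2T)},&m\le2,\\
KT^{r_m-r},&m\ge3.
\end{cases}
\end{equation}
Taking $t'=T$, we see that $M(2T)-M(T)$ obeys the same bound. For $m\le2$, divide by $\sqrt{M(2T)}\ge\sqrt{M(T)}$. We obtain
\[
\sqrt{M(2T)}\le\sqrt{M(T)}+KT^{r_m-r}\quad(m\le2),\qquad M(2T)\le M(T)+KT^{r_m-r}\quad(m\ge3).
\]
The sum of $T^{r_m-r}$ over $T=1,2,4,\dots$ up to $t$ is $O(1)$, $O(t^{r_m-r})$ and $O(\ln t)$ in cases (i), (ii) and (iii), respectively. Since $U(t)\le2t^{-\kappa}M(t)$ by \eqref{Mbounds}, the theorem follows.
\end{proof}

\subsection{Trajectory convergence analysis}
\begin{theorem}\label{thm:conv}
If $r>r_m$, then every $r$-trajectory converges to a weakly Pareto optimal solution of \eqref{MOP}.
\end{theorem}
\begin{proof}
The previous proof shows that $M$ is bounded. Summing \eqref{increment} over the intervals $[2^jt',2^{j+1}t']$ gives
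\begin{equation}\label{quasi}
\E_z(t'')\le\E_z(t')+K(t')^{r_m-r}\qquad\text{for all }t''\ge t'\ge1,\ z\in Z.
\end{equation}
Let $z^*$ be a cluster point of $x$. For $z=x(t'')$, the left-hand side of \eqref{quasi} is nonnegative. Letting $x(t'')\to z^*$ along a sequence, we get $\E_{z^*}(t')\ge-K$. This bound and \eqref{quasi} show that $\E_{z^*}(t)$ has a finite limit.

By Lemma~\ref{lem:bounded} and Theorem~\ref{thm:rate}, $F(x(t))$ converges. Thus any two cluster points $z_1,z_2$ satisfy $F(z_1)=F(z_2)$, and $\E_{z_1}^{\rm pot}=\E_{z_2}^{\rm pot}$. With $h(t):=\ip{x(t)}{z_2-z_1}$, expanding the squares gives
\[
\E_{z_1}(t)-\E_{z_2}(t)=\kappa(\alpha-1)\Bigl(h(t)+\frac t{\alpha-1}\dot h(t)\Bigr)+\text{const}.
\]
By Lemma~\ref{lem:limit}, $h(t)$ converges. Hence $\ip{z_1}{z_2-z_1}=\ip{z_2}{z_2-z_1}$, that is, $z_1=z_2$. The bounded trajectory therefore has a limit, and $u_0$ vanishes there by lower semicontinuity.
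\end{proof}

\begin{remark}
The additional loss for $m\ge3$ requires a rapidly varying residual. Suppose that $\varphi$ is locally Lipschitz with $\|\dot\varphi(t)\|\le Kt^{p/2-r}$. Then $\|\dot e\|\le KT^{p/2}\varepsilon$ on $[T,2T]$. For any $m$, \eqref{motion}, \eqref{select} and \eqref{scales} give
\[
t^p\delta\le\Bigl\langle t^p\bar g+\ddot x+\frac\alpha t(\dot x-e),\,e\Bigr\rangle\le\frac d{dt}\ip{\dot x}{e}+KT^pG\varepsilon.
\]
Since $|\ip{\dot x}e|\le KT^{p/2}G\varepsilon$, this inequality can replace \eqref{total}. For such residuals, the conclusions for $m=2$ hold for every $m$.
\end{remark}

\subsection{Sharpness of the thresholds}
The counterexamples rest on three lemmas, proved in the Appendix. The first describes a convex function whose slope in $w$ changes sign infinitely often as $b\to0$, in the spirit of the oscillating examples in \cite{BP}. For $l\ge1$ and $\gamma\in\{1,2\}$, put
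\begin{gather*}
\omega_l:=12^{-l},\qquad S_l:=\{(b,w)\in\R^2:|b|\le\omega_l(1+(-1)^lw)\},\\
\Psi_\gamma(b,w):=\sum_{l\ge1}l^{-2}\dist((b,w),S_l)^\gamma.
\end{gather*}

\begin{lemma}\label{lem:Psi}
The function $\Psi_\gamma$ is convex, nonnegative and even in $b$, and it has bounded level sets. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $\Psi_1$ is $2$-Lipschitz, $\Psi_2\in\mathcal F_4(\R^2)$, and $|\partial_b\Psi_2(b,w)|\le4|b|$.
\item $\Psi_\gamma(b,\cdot)$ is $5|b|^\gamma$-Lipschitz on $[-\frac12,\frac12]$.
\item If $3\omega_l\le b\le6\omega_l$ and $(-1)^lw<\frac12$, then every subgradient $\pi$ of $\Psi_\gamma(b,\cdot)$ at $w$ satisfies $(-1)^{l+1}\pi\ge\frac13l^{-2}\omega_l^\gamma$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:nolimit}
Let $\varepsilon>0$ and $0<2a<\kappa$. Let $\rho\in C^1([T,+\infty))$ satisfy $\rho(t)\asymp t^{-a}$ and $-K\rho/t\le\dot\rho\le0$. Then no solution of
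$\ddot w+\frac\alpha t\dot w+\varepsilon t^p\partial_w\Psi_2(\rho,w)=0$
has a finite limit.
\end{lemma}

The third lemma produces an oscillation whose amplitude decreases monotonically, yet as slowly as we wish. As on a swing, the point is pulled inward where its path is most curved.

\begin{lemma}\label{lem:spiral}
Let $0<s\le\kappa$. There are a positive definite matrix $H\in\R^{2\times2}$, constants $0<\mu_-\le\mu_+$, and smooth functions $\sigma:[T,+\infty)\to\R^2$ and $\mu:[T,+\infty)\to[\mu_-,\mu_+]$ such that
\[
\ddot\sigma+\frac\alpha t\dot\sigma+t^p\mu(t)H\sigma=0.
\]
In addition, $\rho:=\|\sigma\|_H:=\ip{H\sigma}\sigma^{1/2}$ satisfies $\rho\asymp t^{-s/2}$ and $-\dot\rho/\rho\asymp1/t$.
\end{lemma}

\begin{theorem}\label{thm:sharp}
Let $0\le p\le\alpha-3$.
\begin{enumerate}[label=(\roman*)]
\item For $m=2$ and $r\ge2$, there are strongly convex quadratics on $\R^2$ and an $r$-trajectory with $\limsup_{t\to\infty}t^{2(r-2)}u_0(x(t))>0$.
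\item For $m\ge3$ and $2<r\le r_m$, there are strongly convex quadratics on $\R^4$ and an $r$-trajectory with $\liminf_{t\to\infty}t^{r-2}u_0(x(t))>0$.
\item For $m\ge2$ and $2<r<r_m$, and for $m=1$ and $r=2$, there are convex objectives with Lipschitz gradients that satisfy Assumption~\ref{A} and admit a bounded $r$-trajectory with no limit.
\end{enumerate}
\end{theorem}
\begin{proof}
For $m=1$, take $f_1=\dist(\cdot,[-1,1])^2$ and $x(t)=\sin\ln t$. Repeating an objective changes neither $C(x)$ nor $u_0$, so it remains to treat $m=2$ and $m=3$. In these cases the boundedness in (iii) follows from Lemma~\ref{lem:bounded}.

\smallskip\noindent\emph{Two objectives.}
Let $f_{1,2}(b,w)=V(b,w)\pm2b$, so that $C(x)=\nabla V(x)+[-2,2]\times\{0\}$. For a curve $x=(b,w)$ put $e=(\dot b,0)$. Then \eqref{select} holds with equality for every $g\in C(x)$. By Lemma~\ref{lem:form}, the residual is $\frac\alpha t(\dot b,0)$ whenever
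\begin{equation}\label{belt}
\ddot w+\frac\alpha t\dot w+t^p\partial_wV(b,w)=0,\qquad|t^{-p}\ddot b+\partial_bV(b,w)|\le2.
\end{equation}

For (i), take $V=\frac12b^2+\frac12(w-b)^2$ and $\phi:=\frac2\kappa t^{\kappa/2}$, and define
\[
w:=t^{-s}\sin\phi,\qquad b:=\Bigl(\alpha+\frac p2-2s\Bigr)t^{-s-\kappa/2}\cos\phi+s(s+1-\alpha)t^{-s-\kappa}\sin\phi.
\]
Differentiation gives $\ddot w+\frac\alpha t\dot w=t^p(b-w)$. Moreover, $b\to0$, $t^{-p}\ddot b\to0$ and $|w|\le1$. Hence \eqref{belt} holds for large $t$. Since $\dot b=O(t^{-s-1})$, we have an $r$-trajectory. Comparison with $z=(b,b)$ yields
\[
u_0(x(t))\ge\tfrac12(w-b)^2=\tfrac12t^{-2s}(\sin\phi+o(1))^2,
\]
which proves (i).

For (iii), take $V=\Psi_2$ and $b=t^{-s}$, and let $w$ be any solution of the equation in \eqref{belt}. The inequality in \eqref{belt} holds for large $t$ by Lemma~\ref{lem:Psi}(i), so this is an $r$-trajectory. Since $2s<\kappa$, Lemma~\ref{lem:nolimit} shows that $w$ has no finite limit.

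\smallskip\noindent\emph{Three objectives.}
Take $H,\mu_\pm,\sigma,\mu,\rho$ from Lemma~\ref{lem:spiral}. Let $P$ be one of the functions
\[
P(\rho,w)=\frac{\mu_-}4(\rho^2+w^2)\quad\text{for (ii)},\qquad P=\frac{\mu_-}8\Psi_2\quad\text{for (iii)}.
\]
In both cases $P$ is convex and even in $\rho$, and $0\le\partial_\rho P\le\mu_-\rho/2$ for $\rho\ge0$. For $x=(b,\sigma,w)\in\R\times\R^2\times\R$ define
\[
f_3:=\frac12b^2+P(\|\sigma\|_H,w),\qquad f_{1,2}:=f_3+\frac{\mu_+}2\|\sigma\|_H^2\pm b.
\]
These functions are convex and satisfy Assumption~\ref{A}. Their gradients are Lipschitz, because $\nabla P$ is Lipschitz and $\partial_\rho P/\rho$ is bounded.

Let $w$ solve $\ddot w+\frac\alpha t\dot w+t^p\partial_wP(\rho,w)=0$ with zero initial data. Put $\vartheta_0:=\mu_-/(2\mu_+)$ and
\[
\vartheta:=\frac1{\mu_+}\Bigl(\mu-\frac{\partial_\rho P(\rho,w)}\rho\Bigr)\in[\vartheta_0,1],\qquad
\eta:=-\mu_+\rho\dot\rho\in[0,Kt^{-s-1}].
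\]
We construct $b$ and a piecewise constant sign $\varsigma(t)\in\{-1,1\}$ such that
\begin{equation}\label{dither}
\ddot b=-t^pb-\varsigma\Bigl(t^p\vartheta+\frac\alpha t\eta\Bigr),\qquad|\dot b|\le t^{-s-1}.
\end{equation}
The sign plays the role of a dither signal in control theory \cite{ZS}. Enlarge $T$ so that $T^{-s}/s$ and $(s+1)T^{-s-2}$ are less than $\vartheta_0/2$. Start from $b(T)=\dot b(T)=0$ and $\varsigma=1$, and reverse $\varsigma$ whenever $\varsigma\dot b$ reaches $-t^{-s-1}$.

As long as $|b|\le\vartheta_0/2$, we have $\varsigma\ddot b\le-\vartheta_0/2$. Then $\varsigma\dot b-t^{-s-1}$ decreases between reversals and stays nonpositive, so $|\dot b|\le t^{-s-1}$. This in turn keeps $|b|\le T^{-s}/s<\vartheta_0/2$. Between two reversals, $\dot b$ crosses the whole band $|\dot b|\le t^{-s-1}$. As $\ddot b$ is locally bounded, the reversals do not accumulate. Hence \eqref{dither} holds on $[T,+\infty)$.

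Now put
\[
e:=(\dot b-\varsigma\eta,\,0,\,0),\qquad g:=\nabla f_3(x)+\vartheta\,(\varsigma,\ \mu_+H\sigma,\ 0)\in C(x).
\]
The equations for $b$, $\sigma$ and $w$ are the three components of \eqref{motion}. Since $\dot x-e=(\varsigma\eta,\dot\sigma,\dot w)$ and $\mu_+\ip{H\sigma}{\dot\sigma}=-\eta$,
\[
\ip{\nabla f_{1,2}(x)-\nabla f_3(x)}{\dot x-e}=\pm\varsigma\eta-\eta\le0,\qquad\ip{g-\nabla f_3(x)}{\dot x-e}=0.
\]
Thus \eqref{select} holds. As $\|e\|\le Kt^{-s-1}$, the curve $x$ is an $r$-trajectory.

For the first choice of $P$, comparison with $z=(b,0,w)$ gives $u_0(x(t))\ge\frac{\mu_-}4\rho^2\asymp t^{-s}$, which proves (ii). For the second choice, Lemma~\ref{lem:nolimit} applies with $a=s/2$ and proves (iii).
\end{proof}

\section{Inexact inertial proximal point method}\label{sec:algo}
Let $\alpha\ge3$, $\beta_1>0$ and $x_0=x_1$. With $y_k$, $\lambda_k$ and $\beta_k$ as in \eqref{MIPP}, we study
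\begin{equation}\label{IMIPP}
\hat x_{k+1}=\prox_{\lambda_k\Phi_{x_k}}(y_k+d_k),\qquad x_{k+1}=\hat x_{k+1}+e_k. \tag{IMIPP}
\end{equation}
In this section the $f_i$ are finite convex functions, and Assumption~\ref{A} holds. Put $A_k:=k^2\beta_k$. Then
\[
A_{k+1}=\frac{k+\alpha-1}kA_k=A_k+(\alpha-1)k\beta_k,\qquad
\frac{\lambda_{k+1}}{\lambda_k}=\frac{(k+\alpha-1)^2}{(k+1)(k+\alpha)}\ge1.
\]
In particular, $A_k\asymp k^{\alpha-1}$ and $\lambda_k\asymp k^{\alpha-3}$.

The vector $\xi_k:=(y_k+d_k-\hat x_{k+1})/\lambda_k$ belongs to $\partial\Phi_{x_k}(\hat x_{k+1})$. By the max rule \cite[Theorem~3.50]{Beck}, it also belongs to $\partial f_{\theta_k}(\hat x_{k+1})$ for some $\theta_k\in\Delta^m$. Since $\Phi_{x_k}(x_k)=0$, for all $\theta\in\Delta^m$ and $z\in\R^n$,
\begin{equation}\label{subgrad}
\begin{aligned}
f_\theta(\hat x_{k+1})-f_\theta(x_k)\le\Phi_{x_k}(\hat x_{k+1})&\le\ip{\xi_k}{\hat x_{k+1}-x_k},\\
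f_{\theta_k}(\hat x_{k+1})-f_{\theta_k}(z)&\le\ip{\xi_k}{\hat x_{k+1}-z}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:dbounded}
Let $\sum_k(\|d_k\|+\|e_k\|)<+\infty$. Suppose either that $e_k=0$ for all $k$, or that each $f_i$ is Lipschitz or belongs to $\FL$. Then $\{x_k\}$ and $\{\hat x_k\}$ are bounded, and each sequence $\W_{i,k}:=f_i(x_k)+\frac1{2\lambda_k}\|x_k-x_{k-1}\|^2$ has a finite limit.
\end{lemma}
\begin{proof}
By \eqref{coercive}, $\W_k:=\max_i\W_{i,k}+K_0\ge1+c\|x_k\|+\frac1{2\lambda_k}\|x_k-x_{k-1}\|^2$. We have
\[
2\lambda_k\ip{\xi_k}{\hat x_{k+1}-x_k}\le\|y_k+d_k-x_k\|^2-\|\hat x_{k+1}-x_k\|^2
\]
and $\|y_k-x_k\|\le\|x_k-x_{k-1}\|$. The first line of \eqref{subgrad} therefore gives
\[
f_i(\hat x_{k+1})+\frac1{2\lambda_k}\|\hat x_{k+1}-x_k\|^2\le\W_{i,k}+K\|d_k\|\W_k.
\]
In particular, $\|\hat x_{k+1}\|\le K\W_k$. Replacing $\hat x_{k+1}$ by $x_{k+1}$ changes the left-hand side by at most $K\|e_k\|(1+\|\hat x_{k+1}\|+\|x_k\|)$. As $\lambda_{k+1}\ge\lambda_k$, we get
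\[
\W_{i,k+1}\le\W_{i,k}+K(\|d_k\|+\|e_k\|)\W_k.
\]
Hence $\{\W_k\}$ is bounded. Each $\{\W_{i,k}\}$ is then bounded below with summable positive increments, so it converges.
\end{proof}

\subsection{Convergence rate}
\begin{assum}\label{B}
We have $\sum_kk\|d_k\|<+\infty$, and one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $e_k=0$ for all $k$;
\item $m=1$ and $\sum_kk\|e_k\|<+\infty$;
\item every $f_i$ belongs to $\FL$, and $\sum_k\sqrt{A_k}\|e_k\|<+\infty$;
\item every $f_i$ is Lipschitz, and $\sum_kA_k\|e_k\|<+\infty$.
\end{enumerate}
\end{assum}

Case (b) reduces to case (a). For $m=1$ the proximal map does not depend on $x_k$. Putting $\hat x_0=\hat x_1=x_0$ and $e_{-1}=e_0=0$, we see that $\{\hat x_k\}$ is itself a sequence of type (a), with $d_k$ replaced by
\[
d_k+e_{k-1}+\frac{k-1}{k+\alpha-1}(e_{k-1}-e_{k-2}).
\]
Since $\|x_k-\hat x_k\|=o(1/k)$, we may omit case (b) from the next two proofs.

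\begin{theorem}\label{thm:drate}
Under Assumption~\ref{B}, we have $u_0(\hat x_k)=O(1/k^2\beta_k)$ and $\|x_k-x_{k-1}\|=O(1/k)$. In cases (a), (c) and (d), also $u_0(x_k)=O(1/k^2\beta_k)$.
\end{theorem}
\begin{proof}
Fix $\bar\theta_1\in\Delta^m$, and define $\bar\theta_k\in\Delta^m$ by $A_{k+1}\bar\theta_{k+1}=A_k\bar\theta_k+(\alpha-1)k\beta_k\theta_k$. Put
\[
v_k:=(\alpha-1)(x_k-z)+(k-1)(x_k-x_{k-1}),\qquad
\E_k(z):=A_k\bigl(f_{\bar\theta_k}(x_k)-f_{\bar\theta_k}(z)\bigr)+\frac12\|v_k\|^2.
\]
Let $\hat v_{k+1}$ and $\hat\E_{k+1}(z)$ be obtained from $v_{k+1}$ and $\E_{k+1}(z)$ by replacing $x_{k+1}$ with $\hat x_{k+1}$. With $\tilde v_k:=v_k+(k+\alpha-1)d_k$, the definitions give
\[
\hat v_{k+1}=\tilde v_k-k\beta_k\xi_k,\qquad v_{k+1}=\hat v_{k+1}+(k+\alpha-1)e_k.
\]
By \eqref{subgrad}, the potential parts of $\hat\E_{k+1}(z)$ and $\E_k(z)$ differ by
\begin{multline*}
A_k\bigl(f_{\bar\theta_k}(\hat x_{k+1})-f_{\bar\theta_k}(x_k)\bigr)+(\alpha-1)k\beta_k\bigl(f_{\theta_k}(\hat x_{k+1})-f_{\theta_k}(z)\bigr)\\
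\le k\beta_k\ip{\xi_k}{\hat v_{k+1}}=\ip{\tilde v_k-\hat v_{k+1}}{\hat v_{k+1}}\le\tfrac12\|\tilde v_k\|^2-\tfrac12\|\hat v_{k+1}\|^2.
\end{multline*}
Thus $\hat\E_{k+1}(z)\le\E_k(z)+\frac12\|\tilde v_k\|^2-\frac12\|v_k\|^2$.

Take the ball $Z$ of Lemma~\ref{lem:ball} for the set of all $x_k$ and $\hat x_k$, which is bounded by Lemma~\ref{lem:dbounded}. Put $M_k:=1+\max_{z\in Z}\E_k(z)$. The choice $z=x_k$ shows that $M_k\ge1$ and $(k-1)\|x_k-x_{k-1}\|\le\sqrt{2M_k}$. For $z\in Z$ it follows that $\|v_k\|\le K\sqrt{M_k}$ and
\[
\hat\E_{k+1}(z)\le\E_k(z)+Kk\|d_k\|M_k\le KM_k.
\]
In the same way, $\|\hat v_{k+1}\|\le K\sqrt{M_k}$. Lemma~\ref{lem:ball} gives $A_{k+1}u_0(\hat x_{k+1})\le KM_k$. In case (c) it also gives $A_{k+1}\|\nabla f_{\bar\theta_{k+1}}(\hat x_{k+1})\|^2\le KM_k$.

We now pass from $\hat x_{k+1}$ to $x_{k+1}$. The squared norm in the energy grows by at most $Kk\|e_k\|M_k$. In case (d) the potential part grows by at most $KA_k\|e_k\|$. In case (c) it grows by at most
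\[
A_{k+1}\Bigl(\|\nabla f_{\bar\theta_{k+1}}(\hat x_{k+1})\|\,\|e_k\|+\frac L2\|e_k\|^2\Bigr)\le K\sqrt{A_k}\|e_k\|M_k.
\]
Since $k\le K\sqrt{A_k}$, in each case there is a summable sequence $\eta_k\ge0$ with
\begin{equation}\label{dquasi}
\E_{k+1}(z)\le\E_k(z)+\eta_kM_k\qquad\text{for all }z\in Z.
\end{equation}
Hence $M_{k+1}\le(1+\eta_k)M_k$, and $\{M_k\}$ is bounded. The bounds above, together with $A_ku_0(x_k)\le M_k$, complete the proof.
\end{proof}

\subsection{Convergence analysis}
\begin{theorem}\label{thm:dconv}
Under Assumption~\ref{B}, the sequence $\{x_k\}$ converges to a weakly Pareto optimal solution of \eqref{MOP}.
\end{theorem}
\begin{proof}
By \eqref{dquasi}, $\E_l(z)\le\E_k(z)+K\sum_{j\ge k}\eta_j$ for $l\ge k$ and $z\in Z$. Let $z^*$ be a cluster point. Taking $z=x_l$ and letting $x_l\to z^*$ along a subsequence, we see that $\E_k(z^*)$ is bounded below. Hence it converges.

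By Lemma~\ref{lem:dbounded} and Theorem~\ref{thm:drate}, $F(x_k)$ converges. For two cluster points $z_1,z_2$ and $h_k:=\ip{x_k}{z_2-z_1}$, we therefore have
\[
\E_k(z_1)-\E_k(z_2)=(\alpha-1)^2\Bigl(h_k+\frac{k-1}{\alpha-1}(h_k-h_{k-1})\Bigr)+\text{const}.
\]
By Lemma~\ref{lem:limit}, $h_k$ converges, so $z_1=z_2$. The limit of $\{x_k\}$ is a zero of $u_0$ by lower semicontinuity.
\end{proof}

\subsection{Sharpness of the thresholds}
For $\|e_k\|=O(k^{-q})$, conditions (b), (c) and (d) hold when $q>2$, $q>(\alpha+1)/2$ and $q>\alpha$, respectively. The first bound is sharp for convergence: with $f_1=\dist(\cdot,[-2,2])^\gamma$ and $\gamma\in\{1,2\}$, the sequence $x_k=\sin\ln k$ has errors $e_k=x_{k+1}-y_k=O(k^{-2})$. The next theorem treats the other two bounds. The case $\gamma=2$ is smooth, and the case $\gamma=1$ is Lipschitz.

\begin{theorem}\label{thm:dsharp}
Let $\gamma\in\{1,2\}$ and $1<q<1+(\alpha-1)/\gamma$. On $\R^2$, consider
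\[
f_{1,2}(b,w):=\Psi_\gamma(b,w)\pm\Lambda b,\qquad\Lambda:=4+1/\lambda_1.
\]
Each of the following occurs for some bounded sequence generated by \eqref{IMIPP} with $d_k=0$ and $\|e_k\|=O(k^{-q})$:
\begin{enumerate}[label=(\roman*)]
\item $\{x_k\}$ does not converge;
\item $k^2\beta_ku_0(x_k)$ and $k^2\beta_ku_0(\hat x_k)$ are both unbounded.
\end{enumerate}
\end{theorem}
\begin{proof}
Assumption~\ref{A} holds by Lemma~\ref{lem:Psi}. In this proof let $s:=q-1$, so that $0<\gamma s<\alpha-1$. Given a sequence $b_k\in[0,1]$ with $b_0=b_1$, put $w_0=w_1=0$ and
\[
\tilde w_k:=w_k+\frac{k-1}{k+\alpha-1}(w_k-w_{k-1}),\qquad
w_{k+1}:=\prox_{\lambda_k\Psi_\gamma(b_k,\cdot)}(\tilde w_k),\qquad x_k:=(b_k,w_k).
\]
The number $\pi_k:=(\tilde w_k-w_{k+1})/\lambda_k$ is a subgradient of $\Psi_\gamma(b_k,\cdot)$ at $w_{k+1}$. It extends to a subgradient $(\pi_k',\pi_k)$ of $\Psi_\gamma$ at $(b_k,w_{k+1})$, and $|\pi_k'|\le4$ by Lemma~\ref{lem:Psi}(i). Now
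\[
\Phi_{x_k}(b,w)=\Psi_\gamma(b,w)-\Psi_\gamma(x_k)+\Lambda|b-b_k|,
\]
and the first coordinate of $y_k$ is within distance $1$ of $b_k$. By the choice of $\Lambda$, the vector $(y_k-(b_k,w_{k+1}))/\lambda_k$ lies in $\partial\Phi_{x_k}(b_k,w_{k+1})$. Hence $\{x_k\}$ satisfies \eqref{IMIPP} with
\[
d_k=0,\qquad\hat x_{k+1}=(b_k,w_{k+1}),\qquad e_k=(b_{k+1}-b_k,\,0).
\]
In both choices below $\|e_k\|=O(k^{-q})$, so the sequence is bounded by Lemma~\ref{lem:dbounded}.

(i) Take $b_k=k^{-s}$ for $k\ge1$. The numbers $D_k:=kA_{k+1}(w_{k+1}-w_k)$ satisfy
\[
D_k-D_{k-1}=-kA_{k+1}\lambda_k\pi_k.
\]
Let $k_l:=(6\omega_l)^{-1/s}$. On $I_l:=[k_l,2^{1/s}k_l]$ we have $3\omega_l\le b_k\le6\omega_l$. Suppose that $w_k\to w^*\ge0$; a negative limit is treated in the same way with even $l$. For large odd $l$, Lemma~\ref{lem:Psi}(iii) gives
\[
D_k-D_{k-1}\le-c\,l^{-2}k_l^{2\alpha-3-\gamma s}\qquad(k\in I_l).
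\]
Consider the sign of $D_k$ at the middle of $I_l$. If it is nonnegative, then $D_k\ge c\,l^{-2}k_l^{2\alpha-2-\gamma s}$ on the first quarter of $I_l$. Otherwise $-D_k$ obeys this bound on the last quarter. Since $kA_{k+1}\asymp k_l^\alpha$, the sequence $w_k$ moves by at least $c\,l^{-2}k_l^{\alpha-1-\gamma s}$ within $I_l$. This tends to infinity because $k_l$ grows geometrically, which contradicts convergence.

(ii) Choose $a\in(s,(\alpha-1)/\gamma)$ so close to the right endpoint that
\[
\varepsilon:=\alpha-1-\gamma a<\min\{1,a-s\}.
\]
Let $k_l:=\lceil\omega_l^{-1/a}\rceil$ and, for a large $l_0$,
\[
b_k:=\sum_{l\ge l_0}\bigl(3\omega_l-k_l^{-q}|k-k_l|\bigr)_+.
\]
The $l$th term is supported in an interval of length $O(k_l^{1+s-a})=o(k_l)$ around $k_l$. These intervals are disjoint for large $l_0$, and $|b_{k+1}-b_k|=O(k^{-q})$. Moreover,
\[
B:=\sum_{k\ge1}5\,\frac{k+\alpha-1}{\alpha-1}\lambda_kb_k^\gamma\le K\sum_{l\ge l_0}k_l^{\varepsilon}\bigl(k_l^{-1}+k_l^{s-a}\bigr),
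\]
with $K$ independent of $l_0$. We fix $l_0$ such that $B\le\frac14$.

Put $z_k:=w_k+\frac{k-1}{\alpha-1}(w_k-w_{k-1})$. Then $\tilde w_k$ lies between $w_k$ and $z_k$, the point $w_{k+1}$ lies between $w_k$ and $z_{k+1}$, and
\[
z_{k+1}-z_k=\frac{k+\alpha-1}{\alpha-1}(w_{k+1}-\tilde w_k).
\]
A proximal step moves a point by at most $\lambda_k$ times the norm of any subgradient at that point. So $|\tilde w_k|\le\frac14$ implies $|w_{k+1}-\tilde w_k|\le5\lambda_kb_k^\gamma$, by Lemma~\ref{lem:Psi}(ii). By induction, $|w_k|$ and $|z_k|$ are bounded by the sum of the first $k-1$ terms of $B$. In particular, $|w_k|\le\frac14$ for all $k$.

For $k=k_l$, both $x_k$ and $\hat x_{k+1}$ have the form $(3\omega_l,w)$ with $|w|\le\frac14$. By Lemma~\ref{lem:Psi}(iii), replacing $w$ with $w+(-1)^l/4$ lowers both objectives by at least $\frac1{12}l^{-2}\omega_l^\gamma$. Hence $A_ku_0(x_k)$ and $A_{k+1}u_0(\hat x_{k+1})$ are at least $c\,l^{-2}k_l^\varepsilon$, which tends to infinity.
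\end{proof}

\begin{remark}
Case (a) of Assumption~\ref{B} covers the stopping rule
\[
\dist\bigl(y_k,\ x_{k+1}+\lambda_k\partial\Phi_{x_k}(x_{k+1})\bigr)\le\epsilon_k,\qquad\sum_kk\epsilon_k<+\infty,
\]
for all $m$ and $\alpha$. For $m=1$, the same tolerances may be imposed on $\|x_{k+1}-\prox_{\lambda_k\Phi_{x_k}}(y_k)\|$ instead. Theorem~\ref{thm:dsharp} shows that this is false for $m\ge2$ and $\alpha>3$. The reason is that an error in $x_{k+1}$ also moves the reference values $F(x_{k+1})$ of the next subproblem.
\end{remark}

\section{Conclusion}\label{sec:con}
We determined the accuracy that time scaling requires in multiobjective optimization. For \eqref{MITS}, the critical decay exponent of the residual is $2$, $3+p/2$ or $4+p$, according to whether there are one, two, or at least three objectives. For \eqref{MIPP} with several objectives, the critical exponent of the errors is $(\alpha+1)/2$ in the smooth case and $\alpha$ in the Lipschitz case. Unlike in the scalar case, no fixed polynomial accuracy supports all of the arbitrarily fast rates. We have not decided whether convergence holds exactly at the critical exponents when $m\ge2$, or whether the logarithms in Theorem~\ref{thm:rate}(iii) are necessary.

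\appendix
\section{Proofs of the auxiliary constructions}

\begin{proof}[Proof of Lemma~\ref{lem:Psi}]
Each $S_l$ is closed, convex and symmetric in $b$, and it contains the origin. Hence the series converges and defines a convex function that is even in $b$. Its zero set $\{0\}\times[-1,1]$ is bounded, so all its level sets are bounded. The distance to a closed convex set is $1$-Lipschitz, and its square has a $2$-Lipschitz gradient. Since $\sum_ll^{-2}<2$ and $\partial_b\Psi_2(0,w)=0$, (i) follows.

For $|w|\le\frac12$, projection onto the boundary of the wedge $S_j$ gives
\[
\dist((b,w),S_j)=\frac{(\tau_j)_+}{\sqrt{1+\omega_j^2}},\qquad\tau_j:=|b|-\omega_j(1+(-1)^jw).
\]
On this interval the $j$th term of the series vanishes unless $\omega_j<2|b|$, and it is $\gamma|b|^{\gamma-1}\omega_j$-Lipschitz in $w$. The numbers $\omega_j<2|b|$ sum to at most $\frac{24}{11}|b|$. This proves (ii).

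Let $3\omega_l\le b\le6\omega_l$ and $|w|<\frac12$. The terms with $j<l$ vanish, since $\omega_j/2\ge6\omega_l$. For $j\ge l$ we have $b/2\le\tau_j\le b$, and the derivative of the $j$th term in $w$ is
\[
(-1)^{j+1}\gamma j^{-2}\tau_j^{\gamma-1}\omega_j(1+\omega_j^2)^{-\gamma/2}.
\]
Since $\sum_{j>l}\omega_j=\omega_l/11$,
\[
(-1)^{l+1}\partial_w\Psi_\gamma(b,w)\ge\gamma l^{-2}b^{\gamma-1}\omega_l\Bigl(\frac12\cdot\frac{144}{145}-\frac1{11}\Bigr)\ge\frac13l^{-2}\omega_l^\gamma.
\]
Monotonicity of subgradients extends this bound to the half-line $(-1)^lw<\frac12$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nolimit}]
For large $l$, choose $t_l$ with $\rho(t_l)=6\omega_l$, so that $t_l\asymp12^{l/a}$. Since $\dot\rho\ge-K\rho/t$, there is $\eta>0$, independent of $l$, such that $3\omega_l\le\rho\le6\omega_l$ on $I_l:=[t_l,(1+\eta)t_l]$.

Suppose that $w(t)\to w^*\ge0$; a negative limit is treated with even $l$. For large odd $l$, Lemma~\ref{lem:Psi}(iii) gives
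\[
\frac d{dt}(t^\alpha\dot w)=-\varepsilon t^{\alpha+p}\partial_w\Psi_2(\rho,w)\le-c\,l^{-2}t_l^{\alpha+p-2a}\qquad\text{on }I_l.
\]
If $\dot w\ge0$ at the midpoint of $I_l$, then $\dot w\ge c\,l^{-2}t_l^{p+1-2a}$ on the first quarter of $I_l$. Otherwise $-\dot w$ obeys this bound on the last quarter. In both cases $w$ moves by at least $c\,l^{-2}t_l^{\kappa-2a}$ within $I_l$. This tends to infinity, which contradicts convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spiral}]
We first choose a spiral and then the speed along it. Write $\overline y$ for the mean of a continuous periodic function $y$. Integration by parts gives
\begin{equation}\label{mean}
\int_1^\phi\frac{y(\tau)}\tau\,d\tau=\overline y\ln\phi+O(1).
\end{equation}

\smallskip\noindent\emph{The spiral.}
Put $J:=1+2(\alpha-1)/\kappa\ge3$, $h:=J\kappa/s\ge3$ and $H:=\operatorname{diag}(1,h)$. Let $E(\phi)$ be a periodic arclength parametrization of the ellipse $\|E\|_H=1$. Both $E''$ and $HE$ are orthogonal to $E'$. Differentiating $\ip{HE}{E'}=0$ gives
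\[
E''=-\chi HE,\qquad\chi:=\frac{\ip{HE'}{E'}}{\|HE\|^2}>0.
\]
The function $\psi:=\ip E{E'}$ therefore satisfies $\psi'=1-\chi$.

At the vertices of the ellipse, $\chi$ takes the values $h$ and $1/h$. The ratio $\overline{\chi^{\nu+1}}/\overline{\chi^\nu}$ is continuous in $\nu\in\R$. It tends to $\min\chi$ as $\nu\to-\infty$ and to $\max\chi$ as $\nu\to+\infty$, so it equals $h-1$ for some $\nu$. A suitable multiple $j$ of $\chi^\nu$ is then a smooth positive periodic function with
\[
\overline j=\frac s\kappa,\qquad\overline j+\overline{j\chi}=h\overline j=J.
\]
Define $\ell:=j/\phi$, $R(\phi):=\exp(-\int_1^\phi\ell)$ and $\Gamma:=RE$. By \eqref{mean}, $R\asymp\phi^{-s/\kappa}$. Moreover,
\[
\Gamma'=R(E'-\ell E),\qquad\Gamma''=R\bigl(E''-2\ell E'+(\ell^2-\ell')E\bigr).
\]
For $\phi\ge\phi_0$ with $\phi_0$ large, the vectors $\Gamma'$ and $H\Gamma$ form a basis of $\R^2$. We may thus write
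\begin{equation}\label{frame}
\Gamma''=-a\Gamma'-\tilde\chi H\Gamma
\end{equation}
with smooth functions $a$ and $\tilde\chi$. The scalar products of \eqref{frame} with $E'$ and with $E$ give
\[
a=\frac{2\ell+(\ell'-\ell^2)\psi}{1-\ell\psi}=\frac{2j+j'\psi}\phi+O(\phi^{-2}),\qquad\tilde\chi=\chi+O(\phi^{-1}).
\]
Since $\overline{j'\psi}=-\overline{j\psi'}=\overline{j\chi}-\overline j$, the mean of $2j+j'\psi$ is $J$. By \eqref{mean},
\[
Q(\phi):=\exp\Bigl(-\int_{\phi_0}^\phi a\Bigr)\asymp\phi^{-J}.
\]

\smallskip\noindent\emph{The speed.}
For large $t$, define $\phi(t)$ by $\int_{\phi(t)}^{+\infty}Q=t^{1-\alpha}$. Then $\phi^{1-J}\asymp t^{1-\alpha}$, that is, $\phi\asymp t^{\kappa/2}$. Differentiation gives $Q(\phi)\dot\phi=(\alpha-1)t^{-\alpha}$. It follows that
\[
\dot\phi\asymp\frac\phi t\asymp t^{p/2},\qquad\ddot\phi+\frac\alpha t\dot\phi=a(\phi)\dot\phi^2.
\]
Put $\sigma(t):=\Gamma(\phi(t))$. By \eqref{frame},
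\[
\ddot\sigma+\frac\alpha t\dot\sigma=\dot\phi^2(\Gamma''+a\Gamma')=-\tilde\chi\dot\phi^2H\sigma.
\]
This is the required equation, with $\mu:=t^{-p}\tilde\chi\dot\phi^2\asymp1$ for large $t$. Finally, $\rho=R(\phi)\asymp t^{-s/2}$ and $-\dot\rho/\rho=j(\phi)\dot\phi/\phi\asymp1/t$.
\end{proof}

\end{document}
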